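Claude

*Autonomous unpublished manuscript*

*Research article*

# Cubic damping of contact normals in consensus multiplier methods with strongly convex costs

**Abstract:** Xue and Chen proved that a synchronous consensus multiplier method converges when its collision constraints are replaced by halfspaces with fixed normals. We let every normal turn at every iteration, through an angle proportional to the cube of its own misalignment. Assume strongly convex costs, a Slater condition on a sublevel set, and a sufficiently small constant gain. Then the iterates are bounded and every cluster point is a Karush–Kuhn–Tucker (KKT) point of the original nonconvex program. For semialgebraic data, the whole primal sequence converges at a polynomial rate. In the synchronous case, the penalties are arbitrary, heterogeneous, and fixed. Sleeping agents and delays of at most $\tau$ iterations are also covered, for penalties below an explicit bound of order $1/\tau$. The method has no inner loop, and the proof needs neither linear independence of the constraints nor a dual error bound. Given a feasible point and sufficiently expensive slack variables, the Mangasarian–Fromovitz condition on a sublevel set replaces the Slater condition. An explicit orbit shows that undamped refresh can fail.

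**Keywords:** ADMM; reverse-convex constraints; collision avoidance; bounded delay; Łojasiewicz inequality

**Mathematics Subject Classification:** 90C26, 90C30, 65K05

## 1. Introduction

A collision constraint $\|p_i-p_j\|\ge d$ is reverse-convex. A unit normal $n$ turns it into the convex restriction $\langle n,p_i-p_j\rangle\ge d$, which the alternating direction method of multipliers (ADMM) handles well. To solve the original program, the normals must move while the multipliers are still converging.

Xue and Chen [1] treat these two tasks separately. Their Theorem 6.6 proves convergence of a proximal ADMM for strongly convex costs when all agents are awake, messages are current, and the normals are fixed. Its limit solves the convex restriction. It is shown to be a KKT point of the disk program when the active normals happen to be aligned with the limiting separations [1, Theorem 6.10]. Their Theorem 6.17 moves the normals in an outer loop. That loop solves each convex restriction exactly, and its conclusion concerns cluster points.

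We add one local operation to the iteration of [1, Theorem 6.6]. If $t$ is the component of a contact's current separation orthogonal to its normal $n$, the contact sets

$$
n\leftarrow\frac{n+c\|t\|^2t}{\big\|n+c\|t\|^2t\big\|}.
$$

For strongly convex costs, under the Slater condition of Assumption 3.2 and for small $c>0$, Theorem 5.1 gives three improvements.

1. **Moving normals.** The synchronous iteration approaches the KKT set of the original program for all penalties $\rho_i>0$ and proximal weights $\gamma_i\ge0$. Alignment of the normals is now a conclusion.
2. **Delay.** The same holds with sleeping agents and bounded delays, under the penalty bound (4.5).
3. **A single limit.** For semialgebraic data, the trajectories, copies, and normals converge, with a rate.

Sections 3 and 4 define the program and the method. Section 5 states the results and gives a proof roadmap. Appendix A lists an edge-wise implementation, and Appendix B contains the proofs.

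## 2. Related work

**Multiplier methods for collision avoidance.** Bento et al. [2] apply ADMM to the nonconvex constraints, and Rey et al. [3] re-linearize them within the iteration. Standard nonconvex ADMM theory [4] needs a smooth block and a range condition, whereas both blocks here may contain indicator functions. Saravanos et al. [5] report stationarity guarantees for ADMM with iteratively linearized constraints. We have not been able to compare their hypotheses with ours. Proposition 5.3 shows that full re-linearization at the copies cannot converge for all penalties.

A close algorithm is the bi-convex ADMM of Pan and Wu [6], which also updates separating planes. It treats a barrier formulation, using either sufficiently large penalties or global acceptance tests with penalty increases. See [7] for an interior-point ADMM. The decentralized method of Stomberg et al. [8] has an inner ADMM loop and converges locally under linear independence, strict complementarity, and a second-order condition. The methods in [9,10] cover more general nonconvex constraints and increase their penalties. We know of no earlier convergence theorem for the exact disk constraints that combines a single loop, arbitrary fixed penalties, and only a Slater-type qualification.

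**Sources of the techniques.** Outer refresh is the convex–concave procedure [11]. Whole-sequence convergence of related feasible methods with exact subproblems is studied in [12].

A Lyapunov function that adds a dual gap to a value function comes from Zhang and Luo [13], who use a dual error bound. Without such a bound, smoothed descent–ascent [14] reaches accuracy $\varepsilon$ in $O(\varepsilon^{-4})$ steps by moving an anchor with a step of order $\varepsilon^2$. The cubic rule is a feedback version of that choice, with $\varepsilon$ replaced by the misalignment seen at each contact. It requires no target accuracy and gives exact convergence.

Our synchronous energy builds on the residual monotonicity of He and Yuan [15]. Small-penalty convergence under delay, for convex programs with strongly convex costs, appears in Chang et al. [16]. The finite-length argument follows [17,18].

## 3. Problem formulation

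Agent $i\in\{1,\dots,M\}$ has a variable $z_i$, a local set $\mathcal Z_i$, a cost $f_i$, and a linear position map $P_i$.

**Assumption 3.1.** Each $\mathcal Z_i$ is nonempty, closed, and convex. Each $f_i$ is finite and $\mu_i$-strongly convex, with $\mu_i>0$. Each $P_i$ is nonzero.

Put $H_i=f_i+\iota_{\mathcal Z_i}$, $H=\sum_iH_i$, $\mathcal Z=\prod_i\mathcal Z_i$, $P=\operatorname{diag}(P_i)$, and $\mu=\min_i\mu_i$. Each contact $a$ in a finite nonempty set $\mathcal C$ has an affine separation map $\Delta_a$ with values in $\mathbb R^q$ and an affine scalar radius $d_a$. The program is

$$
\min_z H(z)\quad\text{subject to}\quad h_a(z):=d_a(Pz)-\|\Delta_a(Pz)\|\le0\quad(a\in\mathcal C).\tag{3.1}
$$

In the *disk program*, every $d_a$ is a positive constant. This includes the model of [1], where $\Delta_a(y)=y_i^t-y_j^t$; offsets of the position maps are absorbed in $\Delta_a$. Variable radii will accommodate slack variables.

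We call $z\in\mathcal Z$ an *$\varepsilon$-KKT point* if all $\Delta_a(Pz)$ are nonzero and some $\nu\ge0$ satisfies

$$
\operatorname{dist}\Big(0,\partial H(z)+\sum_a\nu_a\nabla h_a(z)\Big)\le\varepsilon,\qquad h_a(z)\le\varepsilon,\qquad|\nu_ah_a(z)|\le\varepsilon\quad(a\in\mathcal C).
$$

A KKT point is the case $\varepsilon=0$.

Let $\mathbb S$ be the set of families $n=(n_a)$ of unit vectors in $\mathbb R^q$. Define

$$
g_a(y,n)=d_a(y)-\langle n_a,\Delta_a(y)\rangle,\qquad t_a(y,n)=\Delta_a(y)-\langle n_a,\Delta_a(y)\rangle n_a,
$$

$$
\mathcal Y(n)=\{y:g_a(y,n)\le0\text{ for all }a\},\qquad V(n)=\inf\{H(z):Pz\in\mathcal Y(n)\}.
$$

When $V(n)$ is finite, its unique minimizer $z(n)$ is feasible for (3.1). Let $n^0$ be the initial normals.

**Assumption 3.2.** There is a finite level $\bar v>V(n^0)$ such that:

(a) whenever $V(n)\le\bar v$, some $w\in\mathcal Z$ has $g_a(Pw,n)<0$ for all $a$;

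(b) whenever $H(z)\le\bar v$, one has $d_a(Pz)>0$ for all $a$.

Part (b) is automatic for disks. Part (a) is a sublevel-set form of the strict-point condition used in [1, Theorem 6.17]. For disks, it holds if the separations of every feasible point with $H\le\bar v$ can be dilated by a common factor greater than one within $\mathcal Z$. This is the direction used in [1, Lemma 4.2].

In particular, (a) holds when there are no local constraints and the maps $\Delta_a$ are linear. Active gradients may still be dependent. A hexagonal cluster of seven disks, for example, has twelve active gradients in a space of dimension eleven.

## 4. The consensus multiplier method

Fix $\rho_i>0$, $\gamma_i\ge0$, and a gain $c>0$. Put $R=\operatorname{diag}(\rho_iI)$, $\Gamma=\operatorname{diag}(\gamma_iI)$, and $\|u\|_R^2=\langle u,Ru\rangle$, with the same notation for $\Gamma$. The starting values $z^0,y^0,\lambda^0$ are arbitrary.

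Set $n^1=n^0$. For $k\ge1$, iteration $k$ begins with

$$
t_a^k=t_a(y^k,n^k),\qquad n_a^{k+1}=\frac{n_a^k+c\|t_a^k\|^2t_a^k}{\sqrt{1+c^2\|t_a^k\|^6}}.\tag{4.1}
$$

For every $k\ge0$, each agent $i$ in an awake set $\mathcal A^k$ reads a message with index $j=j_i(k)$ and computes

$$
z_i^{k+1}=\arg\min_{z_i}\ H_i(z_i)+\frac{\rho_i}2\Big\|P_iz_i-y_i^j+\frac{\lambda_i^j}{\rho_i}\Big\|^2+\frac{\gamma_i}2\|z_i-z_i^k\|^2.\tag{4.2}
$$

The other agents keep $z_i^{k+1}=z_i^k$. The copies and multipliers are then updated by

$$
y^{k+1}=\arg\min_{y\in\mathcal Y(n^{k+1})}\|y-Pz^{k+1}-R^{-1}\lambda^k\|_R^2,\tag{4.3}
$$

$$
\lambda^{k+1}=\lambda^k+R(Pz^{k+1}-y^{k+1}).\tag{4.4}
$$

**Assumption 4.1.** There is an integer $\tau\ge0$ such that every agent is awake at $k=0$ and at least once in any $\tau+1$ consecutive iterations, and $\max\{0,k-\tau\}\le j_i(k)\le k$. If $\tau\ge1$, then also

$$
\rho_i\|P_i\|^2\le\frac{\mu_i}{64(2\tau+1)(1+\gamma_i/\mu_i)^2}\qquad(1\le i\le M).\tag{4.5}
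$$

With $\tau=0$ and $c=0$, this is the iteration of [1, Theorem 6.6]. Only the agents' steps are asynchronous. Unlike in the delayed templates of [1, Appendix A], all multipliers are updated with the copies at every iteration.

## 5. Convergence analysis

### 5.1. Main results

**Theorem 5.1.** *Let Assumptions 3.1, 3.2, and 4.1 hold. There are $\bar c>0$ and $C>0$, depending on the program, $\bar v$, the starting values, $(\rho_i,\gamma_i)$, and $\tau$, such that the following hold for every $c\in(0,\bar c]$ and every schedule allowed by Assumption 4.1.*

*(i) The iteration is well defined, $(z^k,y^k,\lambda^k)$ is bounded, $Pz^k-y^k\to0$, and $H(z^k)$ converges to a value at most $\bar v$. Every cluster point of $(z^k)$ is a KKT point of (3.1).*

*(ii) For all sufficiently small $\varepsilon>0$, some $z^k$ with $k\le C/(c\varepsilon^4)$ lies within distance $\varepsilon$ of an $\varepsilon$-KKT point.*

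*(iii) If all $f_i$ and $\mathcal Z_i$ are semialgebraic, then $\sum_k\|n^{k+1}-n^k\|<\infty$ and $(z^k,y^k,n^k)$ converges to $(z^\star,Pz^\star,n^\star)$. Here $z^\star$ is a KKT point and $n_a^\star=\Delta_a(Pz^\star)/\|\Delta_a(Pz^\star)\|$. For some $\theta\in[1/2,1)$,*

$$
\|z^k-z^\star\|+\|y^k-Pz^\star\|+\|n^k-n^\star\|=O\big(k^{-(1-\theta)/(4\theta-1)}\big).
$$

*If the KKT multiplier of $z^\star$ is unique, then $\lambda^k$ converges as well.*

Part (iii) covers strongly convex quadratic costs with polyhedral local sets.

Slack variables reduce the qualification to the usual one. In the disk program, add for each contact an agent $s_a\ge0$ with cost $\Lambda s_a+s_a^2/2$ and position map $1$. Replace the radius $d_a$ by $d_a-s_a$. The enlarged program again has the form (3.1).

**Corollary 5.2.** *Consider a disk program satisfying Assumption 3.1, with a feasible point $z^{\rm f}\in\mathcal Z$. Align $n^0$ with the separations at $z^{\rm f}$. Assume the Mangasarian–Fromovitz condition at each feasible $z$ with $H(z)\le H(z^{\rm f})+1$: some $w\in\mathcal Z$ satisfies $\langle\nabla h_a(z),w-z\rangle<0$ for all active $a$.*

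*For all sufficiently large $\Lambda$, the enlarged program satisfies Assumption 3.2, so Theorem 5.1 applies to it under Assumption 4.1. The slacks then tend to zero, and every cluster point of the original variables is a KKT point of the disk program. For semialgebraic data, these variables converge.*

### 5.2. Proof roadmap

Let $m_k=(\sum_a\|t_a^k\|^2)^{1/2}$ be the misalignment. We construct a gap $G^k\ge0$ that controls $\|z^k-z(n^k)\|^2$. Without a dual error bound, its guaranteed decrease is only of order $(G^k)^2$.

The cubic rule is matched to this decrease. A rotation of size $cm_k^3$, made with a position error of size $\sqrt{G^k}$, costs at most a multiple of

$$
cm_k^3\big(m_k+\sqrt{G^k}\big)\le 2c\big(m_k^4+(G^k)^2\big).
$$

The gap absorbs the second term. The decrease of $V$ need not absorb the first, since a rotating contact can have a zero optimal multiplier. We therefore use the perturbed value

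$$
V_\kappa(n)=\min\Big\{H(z)+\frac\kappa2\sum_a\|t_a(Pz,n)\|^2:Pz\in\mathcal Y(n)\Big\}.\tag{5.1}
$$

It gains a term of order $c\kappa m_k^4$, while the displacement of its minimizer costs only $O(c\kappa^4m_k^4)$. For small $\kappa$ and $\eta$, the sum $V_\kappa(n^k)+\eta G^k$ is a Lyapunov function. Neither $\kappa$ nor $\eta$ enters the algorithm.

### 5.3. Limits of the parameter ranges

**Proposition 5.3.** *Consider $\min4\|z\|^2$ subject to $\|z\|\ge1$ in $\mathbb R^2$, with $P=I$, $\rho=3$, $\gamma=5$, and $\tau=0$. Assumptions 3.1 and 3.2 hold. Nevertheless, the full refresh $n^{k+1}=y^k/\|y^k\|$ has a nonconvergent orbit with $\|z^k\|=3/4$ for all $k$. The same sequence is an orbit of (4.1)–(4.4) with $c=16/9$.*

Thus Theorem 5.1 needs some upper bound on $c$.

**Remark 5.4.** The order $1/\tau$ in (4.5) is needed for local asymptotic stability. Take $\min\mu z^2/2$ subject to $|z|\ge1$ on the line, with $n=1$, $\gamma=0$, and constant delay $\tau$. Near the solution, $y^k=1$, and $e^k=\lambda^k+\mu$ satisfies

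$$
e^{k+1}=e^k-\frac{\rho}{\mu+\rho}\,e^{k-\tau}.
$$

By [19], this recursion is asymptotically stable exactly when $\rho/(\mu+\rho)<2\sin(\pi/(4\tau+2))$.

## 6. Conclusions

With cubic damping, a fixed-penalty consensus iteration reaches KKT points of the original reverse-convex program under the assumptions above. The threshold $\bar c$ is not given in closed form. The rates are sublinear, and no optimal complexity is claimed. In contrast to the fixed-normal theorem, convergence of the multipliers is proved only when the limiting multiplier is unique. The limit can also be a saddle, such as the ring of [1, Theorem 6.19].

## References

1. Z. Xue, Y. Chen, Consensus multiplier methods for heterogeneous reverse-convex programs, *J. Ind. Manag. Optim.*, **22** (2026), 6908–6935.
2. J. Bento, N. Derbinsky, J. Alonso-Mora, J. Yedidia, A message-passing algorithm for multi-agent trajectory planning, *Adv. Neural Inf. Process. Syst.*, 2013, 521–529.
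3. F. Rey, Z. Pan, A. Hauswirth, J. Lygeros, Fully decentralized ADMM for coordination and collision avoidance, *European Control Conference*, 2018.
4. Y. Wang, W. Yin, J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, *J. Sci. Comput.*, **78** (2019), 29–63.
5. A. D. Saravanos et al., Distributed covariance steering via non-convex ADMM for large-scale multi-agent systems, preprint, 2026 (cited from memory).
6. Z. Pan, K. Wu, BC-ADMM: An efficient non-convex constrained optimizer with robotic applications, arXiv:2504.05465.
7. Z. Pan, Parallelizable interior-point ADMM for block-structured nonconvex programs, arXiv:2611.20483.
8. G. Stomberg, A. Engelmann, T. Faulwasser, Decentralized non-convex optimization via bi-level SQP and ADMM, arXiv:2204.08786.
9. K. Sun, X. A. Sun, A two-level distributed algorithm for nonconvex constrained optimization, arXiv:1902.07654.
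10. H. Zhang, N. Marumo, T. K. Pong, A. Takeda, Complexity and convergence analysis of a single-loop SDCAM for Lipschitz composite optimization and beyond, arXiv:2512.24059.
11. T. Lipp, S. Boyd, Variations and extension of the convex–concave procedure, *Optim. Eng.*, **17** (2016), 263–287.
12. J. Bolte, E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, *Math. Oper. Res.*, **41** (2016), 442–465.
13. J. Zhang, Z.-Q. Luo, A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization, *SIAM J. Optim.*, **30** (2020), 2272–2302.
14. J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo, A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems, *Adv. Neural Inf. Process. Syst.*, 2020.
15. B. He, X. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numer. Math.*, **130** (2015), 567–577.
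16. T.-H. Chang, M. Hong, W.-C. Liao, X. Wang, Asynchronous distributed ADMM for large-scale optimization, Part I, arXiv:1509.02597.
17. P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.
18. J. Bolte, A. Daniilidis, A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.*, **17** (2007), 1205–1223.
19. S. A. Levin, R. M. May, A note on difference-delay equations, *Theor. Popul. Biol.*, **9** (1976), 178–187.

## Appendix A. The edge-wise map

For disks, let $P_i$ list one copy $p_{a,i}$ of the relevant position for each contact $a$ involving agent $i$. Then (4.3) splits over contacts. The listing below is exactly (4.1)–(4.4) for this lifting, and it uses only data exchanged between neighbors.

**Algorithm A.1** Edge-wise iteration with cubic damping

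**Require:** $z^0,y^0,\lambda^0,n^0$, $(\rho_i,\gamma_i)$, $c$

For $k=0,1,\ldots$, update the awake agents by (4.2). Then, for each contact $a$ between agents $i$ and $j$:

1. If $k\ge1$, update $n_a$ by (4.1), using the stored copies.
2. Set $\tilde p_i\leftarrow p_{a,i}+\lambda_{a,i}/\rho_i$ and $\tilde p_j\leftarrow p_{a,j}+\lambda_{a,j}/\rho_j$.
3. Set $\nu_a\leftarrow[d_a-\langle n_a,\tilde p_i-\tilde p_j\rangle]_+/(\rho_i^{-1}+\rho_j^{-1})$.
4. Set $y_{a,i}\leftarrow\tilde p_i+\nu_an_a/\rho_i$ and $y_{a,j}\leftarrow\tilde p_j-\nu_an_a/\rho_j$.
5. Set $\lambda_{a,i}\leftarrow-\nu_an_a$ and $\lambda_{a,j}\leftarrow\nu_an_a$.

## Appendix B. Proofs

Norms without a subscript are Euclidean. The letters $C$ and $b$ denote positive constants that may change between lines. They depend on the data listed in Theorem 5.1, but not on $k$, $c$, $\kappa$, or the schedule. "Small $c$" means that $c\le1$ and that $c$ is below such a constant. The first iterate depends on neither $c$ nor the schedule.

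### Appendix B.1. Constraint qualification

Let $\mathcal N=\{n\in\mathbb S:V(n)\le\bar v\}$.

**Lemma B.1.** *The set $\mathcal N$ is compact. There are $\varepsilon_0,\sigma,d_0>0$ and a finite set $\mathcal W\subset\mathcal Z$ with the following properties, where $\mathcal N'=\{n\in\mathbb S:\operatorname{dist}(n,\mathcal N)\le\varepsilon_0\}$.*

*(i) Each $n\in\mathcal N'$ has a point $w\in\mathcal W$ with $g_a(Pw,n)\le-\sigma$ for all $a$. Also, $d_a(Pz)\ge d_0$ whenever $H(z)\le\bar v$.*

*(ii) For $n\in\mathcal N'$ and $\kappa\in[0,1]$, problem (5.1) has a unique solution $z_\kappa(n)$ and a Lagrange multiplier. Both have norm at most $C$.*

*(iii) For $n,n'\in\mathcal N'$,*

$$
V(n')+\frac\mu2\|z(n)-z(n')\|^2\le V(n)+C\sum_a\big|\langle n'_a-n_a,\Delta_a(Pz(n))\rangle\big|.\tag{B.1}
$$

*Proof.* The sublevel sets of $H$ are compact. Hence $\mathcal N$ is a projection of the compact set $\{(z,n):H(z)\le\bar v,\ n\in\mathbb S,\ Pz\in\mathcal Y(n)\}$.

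The open sets $\{n:\max_ag_a(Pw,n)<0\}$, for $w\in\mathcal Z$, cover $\mathcal N$. Choose a finite subcover indexed by $\mathcal W$. The continuous function $\min_{w\in\mathcal W}\max_ag_a(Pw,n)$ is negative on $\mathcal N$, so it is at most $-\sigma$ on a neighborhood. Compactness and Assumption 3.2(b) give $d_0$. This proves (i).

Testing (5.1) at $w$ gives $V_\kappa(n)\le C$, which bounds $z_\kappa(n)$. Slater's theorem gives a multiplier $\nu$. Evaluating the Lagrangian at $w$ gives $\sigma\|\nu\|_1\le C-\inf H$. This proves (ii).

For (iii), the Lagrangian at $n'$ with $\kappa=0$ is $\mu$-strongly convex and attains its minimum $V(n')$ at $z(n')$. Evaluate it at $z(n)$ and use $g_a(Pz(n),n)\le0$. □

### Appendix B.2. Energy and delay

Define

$$
x^k=\arg\min_z\{H(z)+\langle\lambda^k,Pz\rangle\},\qquad\xi^k=z^k-x^k,\qquad r^k=Pz^k-y^k.
$$

Write $\delta z^k=z^k-z^{k-1}$, and likewise for the other sequences. Strong convexity and (4.4) give

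$$
\|\delta x_i^k\|\le\rho_i\|P_i\|\,\|r_i^k\|/\mu_i.\tag{B.2}
$$

Set

$$
J^k=\langle\delta\lambda^k,Px^k-y^k\rangle=\|r^k\|_R^2-\langle Rr^k,P\xi^k\rangle,\qquad\chi^k=\max\{0,-\langle\delta\lambda^k,\delta y^k\rangle\}.
$$

**Lemma B.2.** *There are numbers $E^k\ge0$, with $E^1$ independent of $c$ and the schedule, such that for $k\ge1$, as long as the iterates exist,*

$$
\|r^k\|^2+\|\xi^k\|^2\le CE^k,\qquad E^{k+1}-E^k\le J^{k+1}-bE^{k+1}+C\chi^{k+1}.\tag{B.3}
$$

*Proof.* **The case $\tau=0$.** Put $u^k=\|\delta y^k\|_R^2+\|\delta z^k\|_\Gamma^2$ and $U^k=u^k+\|r^k\|_R^2$. By (4.2) and (4.4),

$$
-P^\top(\lambda^k+R\,\delta y^k)-\Gamma\,\delta z^k\in\partial H(z^k)\qquad(k\ge1).\tag{B.4}
$$

Comparison with $-P^\top\lambda^k\in\partial H(x^k)$ gives $\|\xi^k\|^2\le Cu^k$. Hence, for some constant $A$,

$$
J^k\ge\tfrac12\|r^k\|_R^2-Au^k\ge\tfrac12U^k-(A+1)u^k.\tag{B.5}
$$

Strong monotonicity applied to (B.4) at $k$ and $k+1$ gives

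$$
\mu\|\delta z^{k+1}\|^2+\langle r^{k+1}+\delta y^{k+1}-\delta y^k,P\delta z^{k+1}\rangle_R+\langle\delta z^{k+1}-\delta z^k,\delta z^{k+1}\rangle_\Gamma\le0.
$$

Substitute $P\delta z^{k+1}=\delta y^{k+1}+r^{k+1}-r^k$ and complete squares:

$$
U^{k+1}-U^k+2\mu\|\delta z^{k+1}\|^2+\|P\delta z^{k+1}-\delta y^k\|_R^2+\|\delta z^{k+1}-\delta z^k\|_\Gamma^2\le2\chi^{k+1}.
$$

By the triangle inequality, the last three terms on the left sum to at least $u^k/A'$ for some constant $A'$. Set

$$
B=(A+1)\max\{2,A'\},\qquad E^k=BU^k-(A+1)u^k.
$$

Then $U^k\le E^k\le BU^k$, which gives the first inequality in (B.3). Moreover,

$$
E^{k+1}-E^k\le-(A+1)u^{k+1}+2B\chi^{k+1}.
$$

Together with (B.5), this gives the second inequality.

**The case $\tau\ge1$.** Fix an agent and omit its index. Put

$$
h=\rho\|P\|^2/\mu,\qquad s=\gamma/\mu,\qquad X^k=\sqrt\rho\,\|P\|\,\|\xi^k\|,\qquad e^k=\sqrt\rho\,\|r^k\|.
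$$

Condition (4.5) implies $h\le1/2$. If the agent sleeps at iteration $l$, then (B.2) gives $X^{l+1}\le X^l+he^{l+1}$.

If it is awake and reads index $j$, compare the optimality condition of (4.2) with that of $x^{l+1}$:

$$
\mu\|\xi^{l+1}\|^2\le\big\langle P^\top(\lambda^{l+1}-\lambda^j-\rho r^j)-\rho P^\top P(z^{l+1}-z^j)-\gamma(z^{l+1}-z^l),\ \xi^{l+1}\big\rangle.
$$

Substitute $z=x+\xi$, discard $-\rho\|P\xi^{l+1}\|^2$, and apply (B.2). This yields

$$
(1+s)X^{l+1}\le sX^l+hX^j+h(1+h+s)\sum_{p=j}^{l+1}e^p.
$$

Given $k\ge0$, take the last awake iteration $l\le k$ and its message index $j$. Then $\max\{0,k-2\tau\}\le j\le l$, and

$$
X^{k+1}\le\frac{sX^l+hX^j}{1+s}+2h\sum_{p=j}^{k+1}e^p.\tag{B.6}
$$

Define

$$
\vartheta=\frac1{4(1+s)},\qquad\zeta=1-\frac{\vartheta}{2\tau+1},\qquad\beta=\frac{1-\zeta}2.
$$

Condition (4.5) is exactly $2h\le\beta\vartheta$. Also, $(s+h)/(1+s)\le1-2\vartheta$, and Bernoulli's inequality gives $\zeta^{2\tau+1}\ge1-\vartheta$.

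Let $S^0=e^0+X^0/\beta$ and $S^{k+1}=\zeta S^k+e^{k+1}$. Each of $S^l$, $S^j$, and $\sum_{p=j}^{k+1}e^p$ is at most $S^{k+1}/(1-\vartheta)$. Induction in (B.6), starting from $X^0\le\beta S^0$, gives

$$
X^{k+1}\le\frac{(1-2\vartheta)\beta+2h}{1-\vartheta}S^{k+1}\le\beta S^{k+1}.
$$

Put $T^k=(1-\zeta)^2(S^k)^2$. Convexity of the square gives $T^{k+1}\le\zeta T^k+(1-\zeta)(e^{k+1})^2$. The contribution of this agent to $J^{k+1}$ is therefore at least

$$
(e^{k+1})^2-e^{k+1}X^{k+1}\ge\tfrac34(e^{k+1})^2-\tfrac14T^{k+1}\ge\tfrac12T^{k+1}+\frac{3\zeta}{4(1-\zeta)}(T^{k+1}-T^k).
$$

Take $E^k=\sum_i3\zeta_iT_i^k/(4(1-\zeta_i))$. Summing over agents gives the second inequality in (B.3). The first follows from $e^k\le S^k$ and $X^k\le\beta S^k$. □

Since $\delta y^{k+1}=P(\delta\xi^{k+1}+\delta x^{k+1})-\delta r^{k+1}$, inequalities (B.2) and (B.3) also give

$$
\|\delta y^{k+1}\|\le C\big(\sqrt{E^k}+\sqrt{E^{k+1}}\big).\tag{B.7}
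$$

### Appendix B.3. Dual gap

For $k\ge1$, the polyhedral projection (4.3) supplies $\nu^k\ge0$ with

$$
\lambda^k=\sum_a\nu_a^k\nabla_yg_a(\cdot,n^k),\qquad\nu_a^kg_a(y^k,n^k)=0.
$$

Consequently, for every $y$,

$$
\langle\lambda^k,y-y^k\rangle=\sum_a\nu_a^kg_a(y,n^k).\tag{B.8}
$$

Define

$$
Q^k=H(x^k)+\langle\lambda^k,Px^k-y^k\rangle,\qquad G^k=V(n^k)-Q^k+E^k.
$$

By (B.8), $x^k$ minimizes $H(z)+\sum_a\nu_a^kg_a(Pz,n^k)$, and $Q^k$ is the minimum value.

**Lemma B.3.** *If $k\ge1$ and $n^k\in\mathcal N'$, then $G^k\ge E^k$, and*

$$
\|x^k-z(n^k)\|+\|z^k-z(n^k)\|+\|y^k-Pz(n^k)\|\le C\sqrt{G^k},\tag{B.9}
$$

$$
\|\nu^k\|_1\le C(1+G^k),\qquad G^k\le C(1+\|\lambda^k\|)\sqrt{E^k}+E^k.\tag{B.10}
$$

*Proof.* Evaluating the preceding Lagrangian at $z(n^k)$ gives $V(n^k)-Q^k\ge\frac\mu2\|x^k-z(n^k)\|^2$. With (B.3), this proves $G^k\ge E^k$ and (B.9). Evaluating it at the strict point $w$ gives

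$$
\inf H-G^k\le Q^k\le H(w)-\sigma\|\nu^k\|_1,
$$

which bounds $\nu^k$.

Finally, let $\bar\nu$ be an optimal multiplier for $V(n^k)$. Since $y^k\in\mathcal Y(n^k)$,

$$
V(n^k)\le H(x^k)+\sum_a\bar\nu_ag_a(Px^k,n^k)\le H(x^k)+C\|Px^k-y^k\|.
$$

Subtract $Q^k$ and use $Px^k-y^k=r^k-P\xi^k$ with (B.3). □

Put $\bar G=G^1+1$. Call $k\ge1$ *admissible* if, for all $1\le l\le k$, the iterates exist, $n^l\in\mathcal N$, and $G^l\le\bar G$.

**Lemma B.4.** *There are constants $b_1,C_1>0$ such that, for small $c$ and admissible $k$, the next iterate exists, $n^{k+1}\in\mathcal N'$, $G^{k+1}\le\bar G$, and*

$$
G^{k+1}\le G^k-b_1(G^k)^2+C_1cm_k^4.\tag{B.11}
$$

*Proof.* By Lemma B.3, all iterates up to index $k$, their multipliers $\nu^l$, and $m_k$ are bounded by $C$. Rule (4.1) gives

$$
\|n^{k+1}-n^k\|\le cm_k^3,\tag{B.12}
$$

so $n^{k+1}\in\mathcal N'$ for small $c$.

The minimizer in (4.2) is a Lipschitz function of its data, so $z^{k+1}$ is bounded. Step (4.3) projects a bounded point onto a set containing $Pw$, with $w\in\mathcal W$. Hence $y^{k+1}$ exists, and $y^{k+1}$, $\lambda^{k+1}$, and $x^{k+1}$ are bounded. Equation (B.8) at index $k+1$ and $y=Pw$ bounds $\nu^{k+1}$. Inequality (B.3) bounds $E^{k+1}$. Thus (B.10) yields

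$$
(G^{k+1})^2\le CE^{k+1}.\tag{B.13}
$$

For $v\in\mathbb R^q$ and $\varsigma_a=(1+c^2\|t_a^k\|^6)^{1/2}$,

$$
\langle n_a^{k+1}-n_a^k,v\rangle=\frac{c\|t_a^k\|^2}{\varsigma_a}\langle t_a^k,v\rangle-\Big(1-\frac1{\varsigma_a}\Big)\langle n_a^k,v\rangle,\tag{B.14}
$$

where $0\le1-1/\varsigma_a\le c^2\|t_a^k\|^6/2$. Since $\langle t_a^k,\Delta_a(y^k)\rangle=\|t_a^k\|^2$, every $y$ with $\|y\|\le C$ satisfies

$$
|g_a(y,n^{k+1})-g_a(y,n^k)|\le Ccm_k^3\big(m_k+\|y-y^k\|\big).\tag{B.15}
$$

Apply (B.8) and (B.15), using $y^k\in\mathcal Y(n^k)$ and $y^{k+1}\in\mathcal Y(n^{k+1})$. This gives

$$
\langle\lambda^k,\delta y^{k+1}\rangle\le Ccm_k^3\big(m_k+\|\delta y^{k+1}\|\big),\qquad-\langle\lambda^{k+1},\delta y^{k+1}\rangle\le Ccm_k^4.
$$

The sum of the right sides bounds $\chi^{k+1}$. Testing the minimum that defines $Q^k$ at $x^{k+1}$ gives

$$
Q^{k+1}-Q^k\ge J^{k+1}-\langle\lambda^k,\delta y^{k+1}\rangle.
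$$

By (B.1), (B.9), and (B.15),

$$
V(n^{k+1})-V(n^k)\le Ccm_k^3\big(m_k+\sqrt{G^k}\big).
$$

Combine these estimates with (B.3) and (B.7). The terms $J^{k+1}$ cancel, leaving

$$
G^{k+1}-G^k\le-bE^{k+1}+Ccm_k^3\big(m_k+\sqrt{G^k}+\sqrt{E^{k+1}}\big).
$$

Young's inequality, $m_k\le C$, and (B.13) now imply

$$
G^{k+1}+b(G^{k+1})^2\le G^k+Cc\big(m_k^4+(G^k)^2\big).
$$

If $G^{k+1}\ge G^k/2$, then $(G^{k+1})^2\ge(G^k)^2/4$. Otherwise, $G^{k+1}\le G^k-(G^k)^2/(2\bar G)$. In both cases, (B.11) follows for small $c$.

Finally, take $c$ small enough that $C_1cm_k^4\le\min\{1/2,b_1/4\}$, which is possible because $m_k\le C$. If $G^k\le1/2$, then $G^{k+1}\le1\le\bar G$. Otherwise, $G^{k+1}\le G^k\le\bar G$. □

### Appendix B.4. Lyapunov function

**Lemma B.5.** *There are constants $b_2,C_2>0$ such that, for small $c$, every $\kappa\in(0,1]$, and every admissible $k$ with $V_\kappa(n^k)\le\bar v$,*

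$$
V_\kappa(n^{k+1})\le V_\kappa(n^k)-b_2c\kappa m_k^4+C_2c\big(\kappa^4m_k^4+(G^k)^2\big).\tag{B.16}
$$

*Proof.* Put $\hat z=z_\kappa(n^k)$, $v_a=\Delta_a(P\hat z)$, and $\varphi_a=\langle n_a^{k+1}-n_a^k,v_a\rangle$. Since $H(\hat z)\le\bar v$ and $P\hat z\in\mathcal Y(n^k)$, we have $\langle n_a^k,v_a\rangle\ge d_0$. Moreover, $g_a(P\hat z,n^{k+1})\le-\varphi_a$, and

$$
\|t_a(P\hat z,n^{k+1})\|^2=\|v_a\|^2-\big(\langle n_a^k,v_a\rangle+\varphi_a\big)^2\le\|t_a(P\hat z,n^k)\|^2-2\langle n_a^k,v_a\rangle\varphi_a.
$$

Let $\hat\nu$ be an optimal multiplier for $V_\kappa(n^{k+1})$. Evaluating its Lagrangian at $\hat z$ gives

$$
V_\kappa(n^{k+1})-V_\kappa(n^k)\le-\sum_a\pi_a\varphi_a,\qquad\pi_a=\hat\nu_a+\kappa\langle n_a^k,v_a\rangle\in[\kappa d_0,C].\tag{B.17}
$$

Let $\epsilon=\max_a\|v_a-\Delta_a(y^k)\|$. Then $\langle t_a^k,v_a\rangle$ differs from $\|t_a^k\|^2$ by at most $\epsilon\|t_a^k\|$. For small $c$, we have $\varsigma_a\le2$ and $c\|t_a^k\|^2\|v_a\|\le1/4$. Identity (B.14) gives two cases.

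- If $\|t_a^k\|\ge2\epsilon$, then $\varphi_a\ge c\|t_a^k\|^4/8$.
- If $\|t_a^k\|<2\epsilon$, then $|\varphi_a|\le26c\epsilon^4$ and $\|t_a^k\|^4\le16\epsilon^4$.

In either case, $\pi_a\varphi_a\ge c\kappa d_0\|t_a^k\|^4/8-Cc\epsilon^4$. Therefore

$$
\sum_a\pi_a\varphi_a\ge\frac{c\kappa d_0}{8|\mathcal C|}m_k^4-Cc\epsilon^4.\tag{B.18}
$$

It remains to bound $\epsilon$. Write $\bar z=z(n^k)$ and $\psi(z)=\frac12\sum_a\|t_a(Pz,n^k)\|^2$, a convex quadratic. The points $\bar z$ and $\hat z$ minimize $H$ and $H+\kappa\psi$ over the same convex set. Adding their strong-convexity inequalities gives

$$
\mu\|\hat z-\bar z\|^2\le\kappa\big(\psi(\bar z)-\psi(\hat z)\big)\le\kappa\|\nabla\psi(\bar z)\|\,\|\hat z-\bar z\|.
$$

By (B.9), $\|\nabla\psi(\bar z)\|\le C(m_k+\sqrt{G^k})$. A second use of (B.9) yields $\epsilon\le C(\kappa m_k+\sqrt{G^k})$. Insert this into (B.17) and (B.18). □

*Proof of Theorem 5.1(i) and (ii).* We have $V\le V_\kappa\le V+C\kappa$ on $\mathcal N$. Choose $\kappa\in(0,1]$, then $\eta>0$, so that

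$$
C_2\kappa^3\le b_2/2,\qquad V_\kappa(n^0)<\bar v,\qquad\eta C_1\le b_2\kappa/4,\qquad V_\kappa(n^0)+\eta G^1\le\bar v.
$$

Choose $\bar c$ small enough for Lemmas B.4 and B.5 and such that $C_2\bar c\le\eta b_1/2$. The numbers $\kappa$ and $\eta$ are now fixed and count among the constants.

Put $\Phi^k=V_\kappa(n^k)+\eta G^k$. The index $1$ is admissible, and $\Phi^1\le\bar v$. If $k$ is admissible and $\Phi^k\le\bar v$, then (B.11) and (B.16) give

$$
\Phi^{k+1}\le\Phi^k-\frac{b_2c\kappa}4m_k^4-\frac{\eta b_1}2(G^k)^2.\tag{B.19}
$$

Hence $V(n^{k+1})\le\Phi^{k+1}\le\bar v$, and $k+1$ is admissible by Lemma B.4. By induction, the iteration is well defined and bounded, and (B.19) holds for all $k\ge1$.

Set $\omega_k=m_k+\sqrt{G^k}$. Since $\Phi^k\ge\inf H$, the sequence $\Phi^k$ decreases to a limit $v^\star\le\bar v$, and

$$
\Phi^k-\Phi^{k+1}\ge bc\,\omega_k^4,\qquad\sum_{k\ge1}\omega_k^4\le C/c.\tag{B.20}
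$$

In particular, $\omega_k\to0$ and $r^k\to0$. Testing (5.1) at $z(n^k)$ and using (B.9) gives

$$
0\le\Phi^k-V(n^k)\le C\omega_k^2.\tag{B.21}
$$

Thus $V(n^k)\to v^\star$. The costs are Lipschitz on bounded sets, so (B.9) gives $H(z^k)\to v^\star$.

We have $\langle n_a^k,\Delta_a(Pz(n^k))\rangle\ge d_0$. When $\omega_k$ is below a fixed constant, (B.9) therefore implies

$$
\langle n_a^k,\Delta_a(Px^k)\rangle\ge d_0/2,\qquad\|t_a(Px^k,n^k)\|\le C\omega_k.
$$

So the unit vector along $\Delta_a(Px^k)$ is within $C\omega_k$ of $n_a^k$. It follows that

$$
\|\nabla h_a(x^k)-P^\top\nabla_yg_a(\cdot,n^k)\|+|h_a(x^k)-g_a(y^k,n^k)|\le C\omega_k.
$$

Recall that $-P^\top\lambda^k\in\partial H(x^k)$, $g_a(y^k,n^k)\le0$, and $\nu_a^kg_a(y^k,n^k)=0$. Hence $x^k$ is a $C\omega_k$-KKT point with bounded multiplier $\nu^k$, and $\|z^k-x^k\|\le C\omega_k$. Part (ii) follows from (B.20).

Finally, the graph of $\partial H$ is closed, and the separations at $x^k$ stay away from zero for large $k$. Every cluster point of $(z^k,\nu^k)$ is therefore a KKT pair. This completes (i). □

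### Appendix B.5. Convergence of the whole sequence

We use the following case of [18, Theorem 3.1]. Let $\Psi$ be semialgebraic, with closed domain, and continuous on that domain. If $0\in\partial\Psi(\bar u)$, where $\partial$ is the limiting subdifferential, then there are $\theta\in(0,1)$ and $C$ such that $|\Psi(u)-\Psi(\bar u)|^\theta\le C\operatorname{dist}(0,\partial\Psi(u))$ for $u$ in the domain near $\bar u$.

*Proof of Theorem 5.1(iii).* Constants may now depend on $c$ and on the orbit. Let $\Psi(z,n)=H(z)$ when $n\in\mathbb S$ and $Pz\in\mathcal Y(n)$, and let $\Psi=+\infty$ otherwise. This function is semialgebraic and continuous on its closed domain.

Fix $n\in\mathcal N$, with solution $\bar z=z(n)$ and optimal multiplier $\bar\nu$. For $(z',n')\in\operatorname{dom}\Psi$,

$$
\Psi(z',n')\ge H(z')+\sum_a\bar\nu_ag_a(Pz',n')\ge V(n)-\sum_a\bar\nu_a\langle n_a'-n_a,\Delta_a(Pz')\rangle.
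$$

Since $\langle n_a'-n_a,n_a\rangle=-\frac12\|n_a'-n_a\|^2$, the vector $\big(0,(-\bar\nu_at_a(P\bar z,n))_a\big)$ is a Fréchet subgradient of $\Psi$ at $(\bar z,n)$. Thus

$$
\operatorname{dist}\big(0,\partial\Psi(z(n^k),n^k)\big)\le C\omega_k.
$$

The cluster set of $(z(n^k),n^k)$ is compact and consists of critical points of $\Psi$ with value $v^\star$. Cover it by finitely many Łojasiewicz neighborhoods and take the largest exponent, increased to $1/2$ if necessary. For large $k$, this gives $|V(n^k)-v^\star|^\theta\le C\omega_k$.

Put $F_k=\Phi^k-v^\star\ge0$. By (B.21) and $2\theta\ge1$,

$$
F_k^\theta\le C\omega_k\qquad\text{for large }k.
$$

If some $F_k$ vanishes, then (B.20) gives $\omega_l=0$ for all $l\ge k$. The normals, trajectories, and copies are then constant, and the bounds below hold trivially. Otherwise, concavity, (B.20), and (B.12) give

$$
F_k^{1-\theta}-F_{k+1}^{1-\theta}\ge(1-\theta)F_k^{-\theta}(F_k-F_{k+1})\ge b\,\omega_k^3\ge b\|n^{k+1}-n^k\|.
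$$

Hence the normals have finite length and converge to some $n^\star\in\mathcal N$, with

$$
\|n^k-n^\star\|\le CF_k^{1-\theta}.\tag{B.22}
$$

Also, $F_k-F_{k+1}\ge bF_k^{4\theta}$. Convexity of $s\mapsto s^{1-4\theta}$ gives $F_{k+1}^{1-4\theta}-F_k^{1-4\theta}\ge b$, so

$$
F_k=O\big(k^{-1/(4\theta-1)}\big).\tag{B.23}
$$

Put $z^\star=z(n^\star)$. Applying (B.1) in both orders shows that $z(n^k)\to z^\star$ and $V(n^\star)=v^\star$. By (B.9), $z^k\to z^\star$ and $y^k\to Pz^\star$. Part (i) shows that $z^\star$ is a KKT point. Since $m_k\to0$ and $\langle n_a^\star,\Delta_a(Pz^\star)\rangle\ge d_0$, each $n_a^\star$ is aligned with $\Delta_a(Pz^\star)$.

Alignment implies, for every $z$,

$$
|\langle n_a^k-n_a^\star,\Delta_a(Pz)\rangle|\le C\|n^k-n^\star\|\big(\|n^k-n^\star\|+\|z-z^\star\|\big).
$$

Insert this into (B.1) for the two orders of $(n^k,n^\star)$. Adding the results gives $\|z(n^k)-z^\star\|\le C\|n^k-n^\star\|$. One of them then gives $v^\star-V(n^k)\le C\|n^k-n^\star\|^2$. Since $2(1-\theta)\le1$, it follows from (B.22) that

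$$
\eta G^k\le F_k+v^\star-V(n^k)\le CF_k^{2(1-\theta)}.
$$

Inequalities (B.9), (B.22), and (B.23) now give the stated rate.

Every cluster point of the bounded sequence $\nu^k$ is a KKT multiplier of $z^\star$. If that multiplier is unique, then $\nu^k$ converges, and so does $\lambda^k=\sum_a\nu_a^k\nabla_yg_a(\cdot,n^k)$. □

### Appendix B.6. Slack variables and the rotating orbit

*Proof of Corollary 5.2.* Here $H$ and $h_a$ refer to the original disk program. Take $\bar v=H(z^{\rm f})+1$. The point $(z^{\rm f},0)$ shows that the initial value of the enlarged program is below $\bar v$. Large slacks provide a strict point for every $n$. On the enlarged sublevel set,

$$
0\le s_a\le(\bar v-\inf H)/\Lambda,
$$

so $d_a-s_a>0$ for large $\Lambda$. Thus Assumption 3.2 holds.

We claim that, for large $\Lambda$, every KKT point of the enlarged program in this sublevel set has $s=0$. Otherwise, there are $\Lambda_j\to\infty$ and such points $(z^j,s^j)$ with $s^j\ne0$ and multipliers $\nu^j$. Stationarity in a positive slack gives $\nu_a^j=\Lambda_j+s_a^j$, so $\|\nu^j\|_1\to\infty$.

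Along a subsequence, $s^j\to0$, $z^j\to z$, and $\nu^j/\|\nu^j\|_1\to\hat\nu$. The point $z$ is feasible for the disk program, $H(z)\le\bar v$, and complementarity shows that $\hat\nu$ is supported on its active contacts. Let $w$ be its Mangasarian–Fromovitz point. Stationarity in $z^j$ gives

$$
H(w)-H(z^j)\ge-\sum_a\nu_a^j\langle\nabla h_a(z^j),w-z^j\rangle.
$$

Divide by $\|\nu^j\|_1$ and pass to the limit. The left side tends to zero and the right side to a positive number, a contradiction.

When $s=0$, the enlarged KKT conditions contain those of the disk program. Theorem 5.1 gives the remaining assertions. □

*Proof of Proposition 5.3.* The cost is strongly convex, and $2n$ is a strict point for every $n$. Identify $\mathbb R^2$ with $\mathbb C$, and put $\alpha=(4+3\mathrm i)/5$. Take $n^0=\alpha$ and

$$
n^k=\alpha^k\ \ (k\ge1),\qquad z^k=\tfrac34\alpha^{k-1},\quad y^k=\tfrac54\alpha^{k+1},\quad\lambda^k=-6\alpha^k\ \ (k\ge0).
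$$

The optimality condition of (4.2) holds because

$$
8z^{k+1}+\lambda^k+3(z^{k+1}-y^k)+5(z^{k+1}-z^k)=\alpha^k\big[6-\tfrac{15}4(\alpha+\bar\alpha)\big]=0.
$$

Equation (4.4) holds because

$$
\lambda^{k+1}-\lambda^k=\alpha^k\big(\tfrac65-\tfrac{18}5\mathrm i\big)=3(z^{k+1}-y^{k+1}).
$$

Furthermore, $\langle n^{k+1},y^{k+1}\rangle=1$ and $\lambda^{k+1}=-6n^{k+1}$. Given (4.4), these are the optimality conditions of the projection (4.3).

Finally, for $k\ge1$ we have $t^k=\frac34\mathrm i\,\alpha^k$ and $n^k+t^k=y^k$. With $c=16/9$, one has $c\|t^k\|^2=1$. Both refresh rules therefore give $n^{k+1}=y^k/\|y^k\|=\alpha^{k+1}$. □
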